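\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{Exact Entropy Rate of Boson Sampling with Linearly Many Modes Reveals a Sharp Threshold in Loss and Squeezing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spread of a boson sampling distribution is usually measured by second
moments, which rare outcomes can dominate. We determine its Shannon entropy
to leading order when the interferometer is Haar random and the photon number
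is proportional to the number $m$ of modes. The input is any product of single
mode states from a fixed finite list, each with finite photon number moments.
Each output is read by a photon counter or by a measurement with finitely many
outcomes, again from a fixed finite list. As $m\to\infty$ with limiting
proportions of each type, a typical sample has probability $e^{-ms+o(m)}$,
where $s=\min_V\max_\beta\{h(V)+L(\beta)-\log(1+\beta V)\}$. The single mode
entropy $h$ depends only on the detectors and the mean energy, and the single
mode entropy $L$ only on the sources. The number $s$ is also the ideal
logarithmic cross entropy per mode. For Gaussian boson sampling with photon
counting, a fraction $\kappa$ of inputs squeezed with parameter $r$, and
transmission $\tau$, we prove that $s$ is maximal exactly when
$\tau[1+2(1-\kappa)\sinh^2r]\le1$. Beyond this boundary, almost all
probability lies on an exponentially small fraction of the photon patterns,
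and the formula gives the exponent. The results concern the exponential scale
and do not resolve polynomial factors or the dilute regime.
\end{abstract}

A boson sampler draws from exponentially many photon patterns. How many of
them it actually uses matters for two reasons. Hardness arguments compare its
probabilities with the uniform value, and need many patterns to reach that
value \cite{AA,Hamilton}. Cross entropy tests average the logarithm of the
ideal probability over observed samples \cite{Madsen}, and the score of a
perfect device is a sum over all outcomes \cite{Goodman}. At the exponential
scale both questions concern the Shannon entropy of the output.

Most exact results concern second moments instead. For the independent
Gaussian surrogate of Gaussian boson sampling (GBS), with $k$ squeezed modes
and $2n$ photons, Ehrenberg \emph{et al.} found a transition in the normalized
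second moment \cite{Ehrenberg}. Zhao \cite{Zhao} and, independently, Shou
\emph{et al.} \cite{Shou} evaluated this moment and located the transition at
$k\asymp n^2/\log n$. Small ball bounds are known in the dilute setting
\cite{KoehlerLeung,ZhaoLocal}. Finite Haar second moments were computed in
Refs.~\cite{Mhiri,Kolarovszki}; for lossless GBS with $n\asymp m$ they place
the transition close to $k=m$. A large second moment, however, does not
determine the behavior of a typical sample. Reference~\cite{Zhao} uses its
moment ratio both as an anticoncentration diagnostic and as a linear cross
entropy reference value. Here we compute the Shannon counterpart of that ratio,
directly for Haar interferometers, with collisions and loss included, in the
scaling $k\asymp n\asymp m$. The method applies equally to non Gaussian
sources and to general detectors.

Write $\hat n=a^\dagger a$. Fix finitely many single mode states $\rho_t$ with
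$\tr\rho_t\hat n^j<\infty$ for all $j$. The input on $m$ modes is a tensor
product in which the fraction of factors equal to $\rho_t$ tends to $w_t$. We
assume $\nu=\sum_tw_t\tr\rho_t\hat n>0$. A \emph{detector} is a single mode
measurement $(E_y)_{y\ge0}$ with nonnegative integer outcomes whose mean
outcome in every state $\sigma$ is at most $C(1+\tr\sigma\hat n)$ for some
constant $C$. This includes ideal and inefficient photon counters, click
detectors, every measurement with finitely many outcomes, and the trivial
measurement that discards a mode. Fix finitely many detectors $D_t$. After a
Haar random interferometer $U\in\mathrm U(m)$, a fraction of the outputs
tending to $v_t$ is read by $D_t$, with $\sum_tv_t=1$. Let $p_U$ be the law of
the outcome $Y$.

Two single mode functions enter the answer. Let $\xi$ be a standard circular
complex Gaussian variable. Let $\theta_{\alpha,V}$ be the thermal state of mean
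photon number $V$ displaced by $\alpha$, and let $S_D(\sigma)$ be the Shannon
entropy of the outcome of $D$ in the state $\sigma$. Let $Z_t$ have the Husimi
density $\langle z|\rho_t|z\rangle/\pi$, independently of $\xi$. With $\ent$
denoting differential entropy on $\C$ and $\log$ the natural logarithm, put
\begin{equation}
 \begin{gathered}
 h_D(V)=\E\,S_D\bigl(\theta_{\sqrt{\nu-V}\,\xi,\,V}\bigr),\qquad
 h(V)=\sum_tv_th_{D_t}(V),\qquad 0\le V\le\nu,\\
 L(\beta)=\sum_tw_t\ent\bigl(\sqrt\beta\,Z_t+\sqrt{1-\beta}\,\xi\bigr)-\log(\pi e),
 \qquad 0\le\beta\le1.
 \end{gathered}
 \label{eq:hL}
\end{equation}
Thus $L(\beta)$ is the mean Wehrl entropy of the sources after transmission
$\beta$, minus its vacuum value.

\textit{Exact entropy theorem.}
Under these assumptions, define
\begin{equation}
 \Lambda(V)=\max_{0\le\beta\le1}\{L(\beta)-\log(1+\beta V)\},\qquad
 s=\min_{0\le V\le\nu}\{h(V)+\Lambda(V)\}.
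 \label{eq:formula}
\end{equation}
Then, with expectation over both $U$ and $Y\sim p_U$,
\begin{equation}
 \E\left|-\frac1m\log p_U(Y)-s\right|\longrightarrow0 .
 \label{eq:main}
\end{equation}
In particular, the Shannon entropy satisfies $H(p_U)/m\to s$ in $L^1$. The
ideal logarithmic cross entropy per mode is therefore asymptotically the same
for typical interferometers, and a single ideal sample already attains it.
Since $s$ is monotone in $L$, replacing each source by the Gaussian state with
the same first and second moments cannot decrease $s$.

\textit{Proof mechanism.}
Consider the entropy per mode $F(x)$ when a fraction $x_t$ of the outputs is
read by detector $t$ and the rest is left unmeasured. By Haar invariance, the
next unmeasured mode is a uniformly random direction in the remaining space.
We show that, for almost every $x$, its conditional state is asymptotically a
displaced thermal state with deterministic occupation $V(x)$. Every partial
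derivative of $F$ is thus determined by one number:
\begin{equation}
 \partial_tF(x)=h_{D_t}(V(x)).
 \label{eq:gradient}
\end{equation}
The Hessian of $F$ then has rank at most one. Its entries are nonpositive
because conditioning reduces entropy, so $F$ is concave. We now add lossy
heterodyne detectors to the list. If every output is heterodyned with the same
efficiency $\beta$, the interferometer only rotates the outcome, and the
entropy is given by $L(\beta)$. Tangent planes of $F$ compare these solvable
measurements with the desired one in both directions and yield
Eq.~\eqref{eq:formula}. Supplemental Material contains the full proof.

When all sources are mixtures of coherent states, the experiment is a classical
generalized linear model, and Eq.~\eqref{eq:formula} has the form predicted by
the replica method \cite{Kabashima}. Rigorous classical results include
Refs.~\cite{ReevesPfister,BarbierGLM} for independent matrix entries and
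Refs.~\cite{BarbierRLE,LiFanSenWu} for rotationally invariant linear models
under additional hypotheses. We borrow from that literature the measurement by
measurement analysis of Reeves and Pfister \cite{ReevesPfister}, pinning
\cite{Montanari}, and the use of convexity to identify a limiting free energy
\cite{ChenMourratXia}. Our subject is nonclassical light, for which there is no
underlying random signal to condition on. We work with conditional quantum
states instead, and prove the concentration that this requires.

\textit{Two phases.}
Suppose now that every detector is an ideal photon counter. Uniform loss
commutes with the interferometer and is included in the sources. The total
count $N$ satisfies $N/m\to\nu$ in probability. The set $\Omega_N$ of patterns
with total $N$ therefore has size $\binom{m+N-1}{N}=e^{mg(\nu)+o(m)}$, where
\begin{equation}
 g(\nu)=(1+\nu)\log(1+\nu)-\nu\log\nu=h(\nu).
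\end{equation}
Define the entropy deficit $\Delta=g(\nu)-s\ge0$. It is also the limiting
relative entropy per mode of $p_U$ with respect to independent thermal counts
of mean $\nu$.

For GBS, let a fraction $\kappa\in(0,1]$ of the inputs be squeezed vacua with
parameter $r>0$, let the others be vacuum, and let the transmission be
$\tau\in(0,1]$. With $u=\tau\sinh^2r$,
\begin{equation}
 \nu=\kappa u,\qquad
 L(\beta)=\frac\kappa2\log\bigl(1+2u\beta-\tau u\beta^2\bigr).
 \label{eq:GBS-L}
\end{equation}
In End Matter we determine exactly when the minimum in
Eq.~\eqref{eq:formula} is attained at $V=\nu$:
\begin{equation}
 \Delta=0\quad\Longleftrightarrow\quad
 \tau\bigl[1+2(1-\kappa)\sinh^2r\bigr]\le1 .
 \label{eq:threshold}
\end{equation}
Without loss the deficit is positive for every $\kappa<1$, consistently with
the second moment picture \cite{Kolarovszki,Shou}. As $\kappa\to0$ the boundary
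tends to $\tau\cosh2r=1$. The same expression bounds the sufficient condition
for Lim's classical sampler with an arbitrary number of squeezed inputs
\cite{Lim}. Equation~\eqref{eq:threshold} shows that it also arises from a
phase transition of the distribution itself. For general sources we prove
\begin{equation}
 \sum_tw_t\bigl[(\tr\rho_t\hat n)^2+|\tr\rho_ta^2|^2\bigr]>\nu+2\nu^2
 \quad\Longrightarrow\quad\Delta>0 .
 \label{eq:general}
\end{equation}
For example, $j$ photon Fock states on a fraction $\kappa$ of the inputs, with
vacuum elsewhere, have a positive deficit whenever $j(1-2\kappa)>1$.

The deficit measures the effective support. Fix $\varepsilon>0$. The set
$T_U=\{y:p_U(y)\ge e^{-m(s+\varepsilon)}\}$ has at most $e^{m(s+\varepsilon)}$
elements. By Eq.~\eqref{eq:main}, for typical $U$ it carries probability
$1-o(1)$, whereas every set of at most $e^{m(s-\varepsilon)}$ patterns carries
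probability $o(1)$. Let $N$ have its physical law. Cauchy--Schwarz on
$T_U\cap\Omega_N$ gives, with probability tending to one,
\begin{equation}
 |\Omega_N|\sum_{y\in\Omega_N}p_U(y\mid N)^2\ge e^{m(\Delta-2\varepsilon)}.
\end{equation}
Moreover, for fixed $c>0$, the fraction of $y\in\Omega_N$ with
$p_U(y\mid N)\ge c/|\Omega_N|$ is at most
$|T_U|/|\Omega_N|+p_U(T_U^{\mathsf c}\mid N)/c$. This tends to zero in
probability if $\varepsilon<\Delta$. Hence a positive deficit rules out both
the weak second moment criterion and anticoncentration on a constant fraction
of patterns.

The output entropy of a Haar random linear optical experiment with product
sources and linearly many modes is thus reduced, to leading order, to single
mode integrals. For lossy GBS with photon counting, the phase boundary is
explicit. A vanishing deficit does not by itself give polynomial
anticoncentration, and neither phase is asserted to be computationally easy or
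hard. Bounds on the $o(m)$ term would be needed to use the formula as a precise
benchmark at a given device size.

\clearpage
\section*{End Matter}

\paragraph{Appendix A: Information in one photon count.}
Let $D$ be the ideal photon counter. Put $q=\nu-V$, $M=\nu(1+\nu)$, and
$I(q)=g(\nu)-h(\nu-q)$, so that
\begin{equation}
 \Delta=\max_{0\le q\le\nu}\{I(q)-\Lambda(\nu-q)\}.
 \label{eq:deficit}
\end{equation}
By Eq.~\eqref{eq:S-derivative} of Supplemental Material, $I(0)=0$ and $I$ is the
integral of $\E J(\sqrt q\,\xi,\nu-q)$, where
$J(\alpha,V)=\sum_n|\partial_{\bar\alpha}P_n|^2/P_n$ and
$P_n=\langle n|\theta_{\alpha,V}|n\rangle$. We prove, for $0<q<\nu$,
\begin{equation}
 \frac qM-O(q^2)\le\E J(\sqrt q\,\xi,\nu-q)\le\frac q{M-q^2},
 \label{eq:Fisher}
\end{equation}
where the lower bound refers to $q\to0$.

The count $n$ has generating function
\[
 \E z^n=\frac1{1+V(1-z)}\exp\left[-\frac{|\alpha|^2(1-z)}{1+V(1-z)}\right].
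\]
Its mean is $V+|\alpha|^2$ and its variance is $V(1+V)+(1+2V)|\alpha|^2$. The
Cram\'er--Rao inequality for the parameter $|\alpha|^2$ gives
$J\ge|\alpha|^2/\Var n$. Averaging proves the lower bound.

For the upper bound, set $\lambda=|\alpha|^2/(1+V)>0$. The generating function
shows that $n$ can be produced as follows. Draw $j$ from the Poisson law of
mean $\lambda$, and add to it $j+1$ independent geometric variables of mean
$V$. The joint law is
\[
 P(j,n)=e^{-\lambda}\frac{\lambda^j}{j!}\binom nj\frac{V^{n-j}}{(1+V)^{n+1}}.
\]
The score of $n$ with respect to $\lambda$ is $(\E[j\mid n]-\lambda)/\lambda$.
Therefore $J=\Var(\E[j\mid n])/[(1+V)\lambda]$. Define
\[
 j'=\frac{\lambda(n-j)}{V(j+1)}.
\]
Summing the identity $(j+1)P(j+1,n)=j'P(j,n)$ over $j$ gives
$\E[j\mid n]=\E[j'\mid n]$. Also $\E[j'\mid j]=\lambda$, so $j$ and $j'$ are
uncorrelated. With $e_\lambda=1-e^{-\lambda}$, their variances are
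\[
 \Var j=\lambda,\qquad
 \Var j'=\frac{\lambda^2(1+V)}V\,\E\frac1{j+1}
        =\frac{\lambda(1+V)e_\lambda}V.
\]
Every combination $cj+(1-c)j'$ has conditional mean $\E[j\mid n]$. Minimizing
its variance over $c$ yields
\[
 J\le\frac{e_\lambda}{V+(1+V)e_\lambda}.
\]
The right side is concave in $e_\lambda$, and $\E e_\lambda=q/(1+\nu)$ for
$\alpha=\sqrt q\,\xi$. Jensen's inequality and
\begin{equation}
 V(1+\nu)+(1+V)q=M-q^2
 \label{eq:M-identity}
\end{equation}
finish the proof of Eq.~\eqref{eq:Fisher}. Integration gives
\begin{equation}
 I(q)\le-\frac12\log\left(1-\frac{q^2}M\right)\quad(0\le q\le\nu),\qquad
 I(q)=\frac{q^2}{2M}+O(q^3).
 \label{eq:I-bounds}
\end{equation}

\paragraph{Appendix B: Both sides of the threshold.}
Let $\gamma$ be the random variable that takes the two values
$\tr\rho_t\hat n\pm|\tr\rho_ta^2|$ with probability $w_t/2$ each. Then
$\E\gamma=\nu$. The real second moment matrix of
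$\sqrt\beta Z_t+\sqrt{1-\beta}\,\xi$ has as its eigenvalues the two
corresponding values of $(1+\beta\gamma)/2$. In particular $\gamma>-1$, and the
Gaussian maximum entropy bound gives
\[
 L(\beta)\le\E\log(1+\beta\gamma),
\]
with equality for centered Gaussian sources. A lossy squeezed vacuum has values
$u\pm\sqrt{u(u+\tau)}$, which proves Eq.~\eqref{eq:GBS-L}.

The hypothesis of Eq.~\eqref{eq:general} says that $b:=\Var\gamma>M$. Put
$d(\beta)=\log(1+\beta\nu)-\E\log(1+\beta\gamma)$. This function is positive on
$(0,1]$ by strict concavity, and $d(\beta)=b\beta^2/2+O(\beta^3)$. Hence
$d(\beta)\ge c\beta^2$ on $[0,1]$ for some $c>0$. Consequently
\[
 \Lambda(\nu-q)\le\max_{0\le\beta\le1}\{\beta q-d(\beta)\}
 \le\frac{q^2}{2b}+O(q^3),
\]
because the maximizer is $O(q)$. By Eqs.~\eqref{eq:deficit} and
\eqref{eq:I-bounds}, small $q>0$ gives $\Delta>0$. This proves
Eq.~\eqref{eq:general}. For GBS, $b=\nu(2u+\tau-\nu)$, and $b>M$ is equivalent
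to $\tau+2(1-\kappa)u>1$.

Now assume $\tau+2(1-\kappa)u\le1$. Put $x=u\beta(2-\tau\beta)\ge0$. Convexity
gives $\kappa\artanh z\ge\artanh(\kappa z)$ on $[0,1)$. At $z=x/(2+x)$ this is
the first inequality in
\[
 (1+x)^\kappa\ge1+\frac{2\kappa x}{2+(1-\kappa)x}\ge1+\nu\beta(2-\beta).
\]
For $\beta>0$ the second inequality is equivalent to
$2(1-\tau)\ge(1-\kappa)u(2-\beta)(2-\tau\beta)$, which follows from the
assumption. Thus $L(\beta)\ge\frac12\log(1+2\nu\beta-\nu\beta^2)$. With
$y=\beta/(1+\beta V)\in[0,1/(1+V)]$,
\[
 \frac{1+2\nu\beta-\nu\beta^2}{(1+\beta V)^2}=1+2qy-(M-q^2)y^2 .
\]
The choice $y=q/(M-q^2)$ is admissible by Eq.~\eqref{eq:M-identity}. It gives
\[
 \Lambda(\nu-q)\ge-\frac12\log\left(1-\frac{q^2}M\right)\ge I(q)
 \qquad(0\le q\le\nu).
\]
Hence $\Delta=0$, which completes the proof of Eq.~\eqref{eq:threshold}.

\clearpage
\appendix
\setcounter{section}{2}
\renewcommand{\theequation}{S\arabic{equation}}
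\setcounter{equation}{0}
\section*{Appendices: Supplemental Material}

\section{Scope and conventions}

The following sections prove Eq.~\eqref{eq:main}. They do not use End Matter.
Constants $C$ may depend on the fixed lists of sources and detectors, but not
on $m$ or $U$. A detector is \emph{finite} if it has finitely many outcomes.
The mean input photon number per mode is $\nu_m$, so $\nu_m\to\nu$.

Let $W(z)=\exp\sum_j(z_ja_j^\dagger-\bar z_ja_j)$ be the displacement operator.
The interferometer acts by a unitary $\hat U$ with
$\hat UW(z)\hat U^\dagger=W(Uz)$. Heterodyne detection of a $d$ mode state
$\sigma$ has the Husimi density $\pi^{-d}\langle z|\sigma|z\rangle$. This
density is at most $\pi^{-d}$ and determines $\sigma$. For $\theta_{\alpha,V}$
it is $\CN(\alpha,1+V)$. Heterodyning all outputs gives $UZ^{\rm in}$, where
$Z^{\rm in}$ is independent of $U$ and has independent coordinates with the
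Husimi laws of the inputs.

The variable in the definition of $L(\beta)$ has the Husimi density of an
attenuated source. These densities are pointwise continuous in $\beta$,
uniformly bounded, and have bounded second moments. Hence $L$ is continuous on
$[0,1]$, with $L(0)=0$. It is differentiable on $(0,1)$ by de Bruijn's
identity.

We use two elementary entropy facts. If $y\ge0$ is integer valued with
$\E y\le C$, and $p=\mathbb P(y\ge R)\le C/R$, then the maximum entropy
property of the geometric law gives
\begin{equation}
 H\bigl(y\mid\min(y,R)\bigr)\le p\log\bigl[e(1+C/p)\bigr]\longrightarrow0
 \quad(R\to\infty),
 \label{eq:S-truncation}
\end{equation}
uniformly in the law of $y$. Also, the negative part of a log likelihood ratio
has mean at most one, so
\begin{equation}
 \E_P\left|\log\frac{dP}{dQ}\right|\le\E_P\log\frac{dP}{dQ}+2 .
 \label{eq:S-llr}
\end{equation}

Besides textbook inequalities, two published results are used.

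\emph{Haar concentration} \cite[Chap.~5]{Meckes}. There is an absolute $c>0$
such that, if $A\subset\mathrm U(m)$ has Haar measure at least $1/2$, its
$\delta$ neighborhood in Frobenius norm has measure at least
$1-2e^{-cm\delta^2}$.

\emph{Vol'pert's chain rule} \cite[Thm.~3.96]{AFP}. Let $V$ be a real function
of locally bounded variation on an open subset of $\mathbb R^K$, and let
$\phi\in C^1(\mathbb R)$ be Lipschitz. Then, as vector valued measures,
\begin{equation}
 \nabla\phi(V)=\left[\int_0^1\phi'\bigl(\omega V^++(1-\omega)V^-\bigr)\,d\omega\right]\nabla V.
 \label{eq:S-chain}
\end{equation}
Here $V^\pm$ are the one sided approximate limits, which coincide away from the
jump set.

\section{Single mode entropy derivative}

For a finite detector with nonzero effects $E_y$, let
$P_y(\alpha,V)=\tr E_y\theta_{\alpha,V}$ and
$J(\alpha,V)=\sum_y|\partial_{\bar\alpha}P_y|^2/P_y$. We claim that
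$h_D\in C^1[0,\nu]$ and
\begin{equation}
 \boxed{h_D'(V)=\E J\bigl(\sqrt{\nu-V}\,\xi,V\bigr),\qquad
 0\le J(\alpha,V)\le\frac1{1+V}.}
 \label{eq:S-derivative}
\end{equation}

For $V>0$, $P_y$ is the Gaussian convolution of the bounded function
$\langle\alpha|E_y|\alpha\rangle$. It is positive, its logarithm grows at most
quadratically, and $\partial_VP_y=\partial_\alpha\partial_{\bar\alpha}P_y$.
Differentiation under the Gaussian average gives, on $(0,\nu)$,
\[
 h_D'(V)=\E\,(\partial_V-\partial_\alpha\partial_{\bar\alpha})
 \Bigl(-\sum_yP_y\log P_y\Bigr)=\E J .
\]
Comparing Husimi densities shows that
$\partial_{\bar\alpha}\theta=\theta(a-\alpha)/(1+V)$ for
$\theta=\theta_{\alpha,V}$. By Cauchy--Schwarz,
\[
 |\tr E_y\theta(a-\alpha)|^2\le P_y\tr E_y(a-\alpha)^\dagger\theta(a-\alpha).
\]
The last traces sum to $\tr\theta(a-\alpha)(a-\alpha)^\dagger=1+V$. This proves
the bound on $J$. At $V=0$, each $P_y$ is a nonzero real analytic function and
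is therefore positive almost everywhere. Dominated convergence now extends
$h_D'$ continuously to both endpoints.

For the click detector $(|0\rangle\langle0|,1-|0\rangle\langle0|)$, the function
$P_0=e^{-|\alpha|^2/(1+V)}/(1+V)$ is not constant. Its $h_D$ is therefore
strictly increasing.

For a general detector, Eq.~\eqref{eq:S-truncation} shows that $h_D$ is the
uniform limit of the functions for its truncations $\min(y,R)$. Thus the
function $h$ in Eq.~\eqref{eq:hL} is continuous, and
\begin{equation}
 h(V)\ \text{is nondecreasing},\qquad
 h(V)-\log(1+V)\ \text{is nonincreasing}.
 \label{eq:S-monotone}
\end{equation}
The quantities $J$ of the truncations increase to that of $D$. By monotone
convergence, Eq.~\eqref{eq:S-derivative} holds for $D$ in integrated form.

\section{Concentration of the information content}
\label{sec:concentration}

In this section each output carries a finite detector, possibly trivial, with
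at most $R$ outcomes. All estimates are uniform in the assignment of detectors.
Write $\E_U$ for expectation under $p_U$. Let $f$ be any real function of the
outcome that changes by at most one when one coordinate changes. We first prove
\begin{equation}
 \boxed{\E_U|f-\E_Uf|=o(m),\qquad
 |\E_Uf-\E_{U'}f|\le Cm\|U-U'\|^{1/2},}
 \label{eq:S-Lipschitz}
\end{equation}
uniformly in $f,U,U'$. The norm is the operator norm.

\paragraph{Smoothing.}
Purify input $i$ to a vector $\psi_i$ using a private ancilla. Put
$\psi=\bigotimes_i\psi_i$ and $\varphi=\hat U\psi$. Define
$\hat f=\sum_yf(y)\bigotimes_jE_{y_j}$. Let $f_j$ be $f$ with coordinate $j$
frozen at some value. Then $\hat f_j$ acts trivially on mode $j$, and
\begin{equation}
 \|\hat f-\hat f_j\|\le1 .
 \label{eq:S-local}
\end{equation}
This is the Lipschitz condition for observables of Ref.~\cite{DePalma}. For an
operator $A$ write $A^z=W(z)^\dagger AW(z)$. For $\varepsilon>0$ and a standard
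complex Gaussian vector $\xi\in\C^m$, put
\[
 T=\E\,\hat f^{\sqrt\varepsilon\xi}.
\]
This is the operator associated with $f$ when every detector is preceded by an
independent Gaussian displacement. Denote expectation for these noisy detectors
by $\E_U^\varepsilon$.

A displacement by $\alpha$ on mode $j$ moves $\varphi$ by at most
$2|\alpha|(1+\langle\hat n_j\rangle)^{1/2}$ in norm. Switch on the noise one
mode at a time, and at step $j$ subtract the corresponding average of
$\hat f_j$. Equation~\eqref{eq:S-local} gives
\begin{equation}
 |\E_Uf-\E_U^\varepsilon f|
 \le4\sqrt\varepsilon\sum_j(1+\langle\hat n_j\rangle)^{1/2}
 \le Cm\sqrt\varepsilon .
 \label{eq:S-noise}
\end{equation}
The $L^1$ distance between $\CN(z_j,\varepsilon)$ and $\CN(0,\varepsilon)$ is at
most $C|z_j|/\sqrt\varepsilon$. The same subtraction therefore gives
\begin{equation}
 \|T^z-T\|\le\frac C{\sqrt\varepsilon}\sum_j|z_j|,\qquad
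 \|[T,a_j]\|=\|[T,a_j^\dagger]\|\le\frac C{\sqrt\varepsilon}.
 \label{eq:S-smooth}
\end{equation}
The second bound follows by differentiating $T^z$ at zero.

\paragraph{Fluctuations due to the detectors.}
Let $\mathsf J_j=\sum_y(E_y^\varepsilon)^{1/2}\otimes|y\rangle$ be the Naimark
isometry of the noisy detector $j$, and let $\mathsf J=\bigotimes_j\mathsf J_j$.
Regard $f$ as a diagonal operator on the outcome registers, so
$T=\mathsf J^\dagger f\mathsf J$. The projections
$\mathsf J_j\mathsf J_j^\dagger$ commute. Hence
\[
 \mathsf J^\dagger f^2\mathsf J-T^2
 =\mathsf J^\dagger f(1-\mathsf J\mathsf J^\dagger)f\mathsf J
 \le\sum_j\mathsf J^\dagger f(1-\mathsf J_j\mathsf J_j^\dagger)f\mathsf J .
\]
In term $j$ both copies of $f$ can be replaced by $f-f_j$, so that term is at
most one. It follows that
\begin{equation}
 \Var_U^\varepsilon f\le m+\Var_\varphi T .
 \label{eq:S-variance}
\end{equation}

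\paragraph{Fluctuations due to the sources.}
Let $\Pi_i=|\psi_i\rangle\langle\psi_i|$ and $T'=\hat U^\dagger T\hat U$. Since
$1-\prod_i\Pi_i\le\sum_i(1-\Pi_i)$,
\[
 \Var_\varphi T\le\sum_i\|[T',\Pi_i]\psi\|^2 .
\]
Write $\psi_i=\sum_n|n\rangle\otimes|b_n\rangle$. The norms $\|b_n\|$ decay
faster than every power of $n$. Weyl inversion gives
\[
 \Pi_i=\int W_i(\alpha)\otimes\chi_i(\alpha)\,d^2\alpha,\qquad
 \chi_i(\alpha)=\frac1\pi\sum_{n,n'}\langle n'|W(-\alpha)|n\rangle\,
 |b_n\rangle\langle b_{n'}| .
\]
Four applications of $[a,W(\alpha)]=\alpha W(\alpha)$ show that
$|\alpha|^4|\langle n'|W(\alpha)|n\rangle|\le16(n+n'+4)^2$. Thus
$\|\chi_i(\alpha)\|\le C(1+|\alpha|)^{-4}$. If $u_i$ denotes column $i$ of $U$,
Minkowski's inequality gives
\begin{equation}
 (\Var_\varphi T)^{1/2}\le C\int\frac{\Phi(\alpha)}{(1+|\alpha|)^4}\,d^2\alpha,
 \qquad
 \Phi(\alpha)^2=\sum_i\|(T^{\alpha u_i}-T)\varphi\|^2 .
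 \label{eq:S-Weyl}
\end{equation}
By Eq.~\eqref{eq:S-smooth}, $\Phi(\alpha)\le Cm|\alpha|/\sqrt\varepsilon$.

A second bound uses orthogonality of the columns. Let $1+\ell_i(\xi)$ be the
density of $\xi+\alpha u_i/\sqrt\varepsilon$ with respect to the law of $\xi$.
Then
\[
 (T^{\alpha u_i}-T)\varphi
 =\E\bigl[\ell_i(\xi)(\hat f^{\sqrt\varepsilon\xi}-T)\varphi\bigr].
\]
The variable $\ell_i$ depends only on $\langle u_i,\xi\rangle$. These variables
are therefore independent, with mean zero and variance
$e^{2|\alpha|^2/\varepsilon}-1$. Bessel's inequality, followed by the
Efron--Stein inequality in the coordinates $\xi_j$ and Eq.~\eqref{eq:S-local},
gives
\[
 \Phi(\alpha)^2\le e^{2|\alpha|^2/\varepsilon}\,
 \E\|(\hat f^{\sqrt\varepsilon\xi}-T)\varphi\|^2
 \le m\,e^{2|\alpha|^2/\varepsilon}.
\]
Both inequalities apply to Hilbert space valued functions by summing over a
basis. The two bounds on $\Phi$ and dominated convergence in
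Eq.~\eqref{eq:S-Weyl} prove $\Var_\varphi T=o(m^2)$ for fixed $\varepsilon$.

Apply Eq.~\eqref{eq:S-noise} to the function $|f-\E_U^\varepsilon f|$ and use
Eq.~\eqref{eq:S-variance}. This gives
$\E_U|f-\E_U^\varepsilon f|\le Cm\sqrt\varepsilon+o(m)$. Since $\varepsilon$ is
arbitrary, the first part of Eq.~\eqref{eq:S-Lipschitz} follows.

\paragraph{Dependence on the interferometer.}
Write $U'=e^{\mathrm iB}U$ with $B$ Hermitian and
$\|B\|\le\frac\pi2\|U-U'\|$. Along the path $e^{\mathrm i\omega B}U$,
$0\le\omega\le1$, the derivative of $\langle\varphi|T|\varphi\rangle$ has
modulus
\[
 \Bigl|\Bigl\langle\Bigl[T,\sum_{i,j}B_{ij}a_i^\dagger a_j\Bigr]\Bigr\rangle\Bigr|
 \le\frac C{\sqrt\varepsilon}\sum_i\Bigl\|\sum_jB_{ij}a_j\varphi\Bigr\|
 \le\frac{Cm\sqrt{\nu_m}\,\|B\|}{\sqrt\varepsilon}.
\]
Together with Eq.~\eqref{eq:S-noise} and the choice $\varepsilon=\|U-U'\|$, this
proves the second part of Eq.~\eqref{eq:S-Lipschitz}.

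\paragraph{Equipartition.}
The passage to the information content is a form of the blowing up argument
\cite{MartonShields}. Fix $\lambda>0$, put $\delta=Re^{-\lambda}$, and define
\[
 f_U(y)=-\log\sum_{y'}p_U(y')e^{-\lambda d_{\rm H}(y,y')},
\]
where $d_{\rm H}$ is the Hamming distance. Then $f_U/\lambda$ satisfies the
hypothesis on $f$. Also $f_U\le-\log p_U$ and
$\sum_ye^{-f_U(y)}\le e^{\delta m}$. Gibbs' inequality therefore gives
\[
 H(p_{U'})\le\E_{U'}f_U+\delta m\qquad\text{for all }U'.
\]
Taking $U'=U$ shows that $\E_U|{-\log p_U}-f_U|\le\delta m$. With
Eq.~\eqref{eq:S-Lipschitz}, we obtain
\[
 \begin{gathered}
 \E_U|{-\log p_U(Y)}-H(p_U)|\le2\delta m+o(m),\\
 |H(p_{U'})-H(p_U)|\le\delta m+C\lambda m\|U-U'\|^{1/2}.
 \end{gathered}
\]
Apply Haar concentration, with radius $m^{-1/4}$, to the two sets on which
$H(p_U)$ is at least and at most a median. With probability tending to one,
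$H(p_U)$ is within $\delta m+o(m)$ of that median. Since
$0\le H(p_U)\le m\log R$ and $\lambda$ is arbitrary,
\begin{equation}
 \boxed{\E\bigl|{-\log p_U(Y)}-H(Y\mid U)\bigr|=o(m).}
 \label{eq:S-AEP}
\end{equation}

\section{Conditional state of an unmeasured mode}
\label{sec:cavity}

Fix finite detectors $D_1,\ldots,D_K$, with $D_1$ the click detector, and write
$h_t=h_{D_t}$. For a vector $\mathbf n$ of nonnegative integers with sum at
most $m$, measure $n_t$ outputs with $D_t$. Let $H_m(\mathbf n)$ be the entropy
of the outcomes conditional on $U$. By Haar invariance it does not depend on
which outputs are chosen.

The increment $H_m(\mathbf n+e_t)-H_m(\mathbf n)$ is the conditional entropy of
one further outcome. It lies in $[0,C]$. It is nonincreasing in every
coordinate of $\mathbf n$, because measuring more modes preserves the law of
the previous outcomes and adds conditioning. By Arzel\`a--Ascoli, every
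sequence of $m$ has a subsequence along which
\[
 \frac1mH_m(\lfloor mx\rfloor)\longrightarrow F(x)
 \quad\text{uniformly on }\Sigma=\Bigl\{x\in[0,1]^K:\sum_tx_t\le1\Bigr\}.
\]
The limit is Lipschitz, and for $\delta>0$ the difference
$F(x+\delta e_t)-F(x)$ is nonincreasing in every coordinate of $x$.

We prove that, at every interior point $x$ where $F$ is differentiable, there
is $V(x)\in[0,\nu]$ with
\begin{equation}
 \boxed{\partial_tF(x)=h_t(V(x))\qquad(t=1,\ldots,K).}
 \label{eq:S-gradient}
\end{equation}
Fix such an $x$. In this section, $Y$ denotes the outcomes for
$\mathbf n=\lfloor mx\rfloor$. A positive fraction of the modes remains
unmeasured. We may pass freely to further subsequences.

\paragraph{Pinning.}
Let $Z_1,Z_2,\ldots$ be heterodyne outcomes on the unmeasured modes. They form
a subvector of $UZ^{\rm in}$, so $\E|Z_i|^2=1+\nu_m$ and $\E|Z_i|^8\le C$. Let
$\mathcal F_\ell$ be generated by $U,Y,Z_1,\ldots,Z_\ell$. For $i>\ell$, the
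number
\[
 c_\ell=\E\bigl|\E[Z_i\mid\mathcal F_\ell]\bigr|^2
\]
does not depend on $i$. It is nondecreasing in $\ell$ and bounded. Choose
$\ell\le\sqrt m$ with $c_{\ell+1}-c_\ell\le C/\sqrt m$, and set
$X=(Z_1,\ldots,Z_\ell)$.

Let $d\ge cm$ be the number of modes that remain. Let $\mu\in\C^d$ and $\Gamma$
be the mean and Hermitian covariance matrix of their heterodyne outcomes given
$\mathcal F_\ell$. For $i>\ell+1$,
\[
 \Gamma_{i,\ell+1}=\E\Bigl[\bigl(\E[Z_i\mid\mathcal F_{\ell+1}]-\mu_i\bigr)
 \overline{(Z_{\ell+1}-\mu_{\ell+1})}\Bigm|\mathcal F_\ell\Bigr].
\]
Cauchy--Schwarz gives $\E|\Gamma_{i,\ell+1}|\le Cm^{-1/4}$. The entries of
$\Gamma$ have bounded fourth moments. By interpolation and permutation
symmetry,
\begin{equation}
 \E\|\Gamma\|_{\rm F}^2=o(d^2).
 \label{eq:S-pinning}
\end{equation}

\paragraph{Pinning preserves the limiting entropy.}
Let $\widetilde H_m$ be defined like $H_m$, but conditional also on the $\ell$
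heterodyne outcomes $X$. For any outcomes $Y'$ on other modes,
\begin{equation}
 I(Y';X\mid U)\le\ell\log\bigl[\pi e(1+\nu_m)\bigr]-\ell\log\pi=O(\sqrt m),
 \label{eq:S-cost}
\end{equation}
because the density of $X$ given $(U,Y')$ is at most $\pi^{-\ell}$. Hence
$\widetilde H_m/m$ also tends to $F$ near $x$, and its increments are again
monotone.

If $\|\mathbf n/m-x\|_\infty\le\delta$, the increment of $\widetilde H_m$ at
$\mathbf n$ in direction $t$ therefore lies, up to $o(1)$, between
\[
 \frac{F(x+2\delta\mathbf1+\delta e_t)-F(x+2\delta\mathbf1)}\delta
 \quad\text{and}\quad
 \frac{F(x-2\delta\mathbf1)-F(x-2\delta\mathbf1-\delta e_t)}\delta .
\]
Differentiability at $x$ gives, uniformly for such $\mathbf n$,
\begin{equation}
 \bigl|\widetilde H_m(\mathbf n+e_t)-\widetilde H_m(\mathbf n)-\partial_tF(x)\bigr|
 \le\epsilon(\delta)+o(1),\qquad\epsilon(\delta)\to0\ \text{as }\delta\to0 .
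 \label{eq:S-increments}
\end{equation}
Let $\sigma$ be the state of the first remaining mode conditional on $(U,Y,X)$.
At $\mathbf n=\lfloor mx\rfloor$, Eq.~\eqref{eq:S-increments} says that
\begin{equation}
 \E S_{D_t}(\sigma)\longrightarrow\partial_tF(x).
 \label{eq:S-one-increment}
\end{equation}

\paragraph{The conditional state is displaced thermal.}
Let $\mathcal G$ be generated by $Y$, $X$, and the rows of $U$ belonging to
their modes. The law of $(Y,X)$ given $U$ depends only on these rows. The other
$d$ rows are thus obtained from a $\mathcal G$ measurable orthonormal basis by
a Haar unitary $O\in\mathrm U(d)$ independent of $\mathcal G$. The conditional
state of the remaining modes is a $\mathcal G$ measurable state followed by the
interferometer $O$. In particular, $q_m=\|\mu\|^2/d$ is $\mathcal G$
measurable.

Both $\E q_m$ and $\E\tr\sigma\hat n=\nu_m$ are bounded, and sets of states of
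bounded mean photon number are compact in trace norm. We may therefore assume
that $(q_m,\sigma)$ converges in law to a pair $(q,\sigma_\infty)$.

We identify the limit by the random projection argument of
Ref.~\cite{DiaconisFreedman}. Let $Z^1,Z^2,\ldots\in\C^d$ be independent samples
from the conditional Husimi law of the remaining modes given $(U,Y,X)$. Each is
marginally a $d$ dimensional subvector of $UZ^{\rm in}$. Hence
$\|Z^i\|^2/d\to1+\nu$ in probability. For $i\ne j$, the inner product
$\langle Z^i,Z^j\rangle$ has conditional mean $\|\mu\|^2$ and conditional
variance at most $\|\Gamma\|_{\rm F}^2+2\|\Gamma\|_{\rm F}\|\mu\|^2$. By
Eq.~\eqref{eq:S-pinning},
\[
 \frac1d\langle Z^i,Z^j\rangle-q_m\longrightarrow0\quad\text{in probability}.
\]

We can write $Z^i=O\widetilde Z^i$, with $O$ independent of $\mathcal G$ and all
the $\widetilde Z^i$ jointly. The first row of $O$ is a normalized Gaussian
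vector. Thus any fixed number of the first coordinates $Z_1^i$ converge in law,
jointly with $q_m$, to
\[
 \sqrt q\,\xi+\sqrt{1+\nu-q}\,\xi_i,
\]
where $\xi,\xi_1,\xi_2,\ldots$ are independent standard complex Gaussians,
independent of $q$. The $Z_1^i$ are conditionally independent samples from the
Husimi law of $\sigma$, and an infinite sequence of samples determines that
law. So the Husimi law of $\sigma_\infty$ is distributed, jointly with $q$, as
$\CN(\sqrt q\,\xi,1+\nu-q)$. A Husimi density is at most $1/\pi$, which forces
$q\le\nu$. We conclude that
\begin{equation}
 (q_m,\sigma)\Longrightarrow\bigl(q,\theta_{\sqrt q\,\xi,\,\nu-q}\bigr).
 \label{eq:S-thermal}
\end{equation}

\paragraph{The occupation is deterministic.}
Put click detectors on $b=\lfloor\delta m\rfloor$ of the remaining modes, with
outcomes $y_1,\ldots,y_b$. Write $p$ for probabilities conditional on
$(U,Y,X)$, and set
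\[
 A=-\frac1b\log p(y_1,\ldots,y_b),\qquad
 A'=-\frac1b\sum_{j=1}^b\log p(y_j).
\]
The variable $bA$ is the difference of the information contents of
$(Y,y_1,\ldots,y_b)$ and $Y$, both conditional on $(U,X)$. By
Eqs.~\eqref{eq:S-llr} and \eqref{eq:S-cost}, removing $X$ from the conditioning
changes each by $O(\sqrt m)$ in $L^1$. Equation~\eqref{eq:S-AEP} therefore gives
$\E|A-\E A|\to0$ for fixed $\delta$.

By Eq.~\eqref{eq:S-increments}, both $\E A$ and $\E A'$ lie within
$\epsilon(\delta)+o(1)$ of $\partial_1F(x)$. Also $b(A'-A)$ is the log
likelihood ratio of a joint law to the product of its marginals. By
Eq.~\eqref{eq:S-llr}, $\E|A'-A|\le2\epsilon(\delta)+o(1)$. Hence
\[
 \E|A'-\partial_1F(x)|\le3\epsilon(\delta)+o(1).
\]
Given $\mathcal G$, all remaining modes have identically distributed
conditional states, so $\E[A'\mid\mathcal G]=\E[S_{D_1}(\sigma)\mid\mathcal G]$.
This does not depend on $\delta$. Letting $\delta\to0$, we find
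\[
 \E[S_{D_1}(\sigma)\mid\mathcal G]\longrightarrow\partial_1F(x)\quad\text{in }L^1 .
\]

Multiply by a bounded continuous function of $q_m$ and take expectations. Each
$S_{D_t}$ is bounded and continuous in trace norm. Thus
Eq.~\eqref{eq:S-thermal} yields $h_1(\nu-q)=\partial_1F(x)$ almost surely.
Since $h_1$ is strictly increasing, $q$ is deterministic. With $V(x)=\nu-q$,
Eqs.~\eqref{eq:S-one-increment} and \eqref{eq:S-thermal} prove
Eq.~\eqref{eq:S-gradient}.

\section{Rank one Hessian and concavity}

By Rademacher's theorem, $V=h_1^{-1}(\partial_1F)$ is defined almost everywhere
in the interior of $\Sigma$. It is bounded and nonincreasing in every
coordinate. Its distributional partial derivatives are therefore nonpositive
measures, and $V$ has locally bounded variation. Write
$\nabla V=-\mathbf b\,|\nabla V|$, where $\mathbf b$ is a unit vector field with
nonnegative entries.

Extend each $h_t$ to a nondecreasing Lipschitz $C^1$ function on $\mathbb R$.
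Equations~\eqref{eq:S-chain} and \eqref{eq:S-gradient} give
\[
 \partial_{t'}\partial_tF=-c_tb_{t'}\,|\nabla V|
\]
with Borel functions $c_t\ge0$. A distributional Hessian is symmetric, so
$c_tb_{t'}=c_{t'}b_t$ almost everywhere with respect to $|\nabla V|$.
Multiplying by $b_{t'}$ and summing gives
$\mathbf c=(\mathbf c\cdot\mathbf b)\mathbf b$. Therefore
\[
 \nabla^2F=-(\mathbf c\cdot\mathbf b)\,\mathbf b\mathbf b^{\mathsf T}\,|\nabla V|
\]
is negative semidefinite, and the continuous function $F$ is concave on
$\Sigma$.

Let $x\in\Sigma$ be arbitrary. Approach it through interior points of
differentiability along which $V$ converges. The tangent plane inequalities at
these points pass to the limit. Thus for every $x\in\Sigma$ there is
$V\in[0,\nu]$ such that
\begin{equation}
 \boxed{F(x')-\sum_tx_t'h_t(V)\le F(x)-\sum_tx_th_t(V)
 \qquad\text{for all }x'\in\Sigma.}
 \label{eq:S-tangent}
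\end{equation}

\section{Heterodyne calibration and the exact formula}

Return to the detectors of the theorem. By subadditivity and
Eq.~\eqref{eq:S-truncation}, truncating all outcomes at $R$ changes
$H(Y\mid U)/m$ by an amount that tends to zero as $R\to\infty$, uniformly in
$m$. The change in $-\log p_U(Y)$ has a fixed sign, so the same bound holds for
it in $L^1$. Hence Eq.~\eqref{eq:S-AEP} holds for general detectors. It remains
to show that every subsequential limit $s_*$ of the bounded sequence
$H(Y\mid U)/m$ equals $s$.

\paragraph{Reference detectors.}
Fix $0\le\beta<1$. Heterodyne a mode with outcome $Z$, form
$\zeta=\sqrt\beta Z+\sqrt{1-\beta}\,\xi$, and record the cell of a square grid
of side $\eta\le1$ that contains $\zeta$. If the cells are numbered in order of
distance from the origin, this is a detector $D_{\beta,\eta}$ in our sense.

Apply it to all $d$ modes of any state of finite energy. The density $p$ of
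$\zeta\in\C^d$ is a Gaussian mixture, so
\[
 \nabla^2(-\log p)\le\frac2{1-\beta},\qquad
 \E\|\nabla\log p(\zeta)\|^2\le\frac{4d}{1-\beta}.
\]
Let $\zeta'$ be uniform in the product cell containing $\zeta$. Then
$\|\zeta'-\zeta\|\le\eta\sqrt{2d}$ and
$\ent\zeta'=H(\text{cells})+2d\log\eta$. Averaging a density over cells does not
decrease its entropy. Gibbs' inequality and Taylor's theorem therefore give
\begin{equation}
 \ent\zeta\le\ent\zeta'\le-\E\log p(\zeta')\le\ent\zeta+C_\beta\,d\eta .
 \label{eq:S-binning}
\end{equation}

For the state $\theta_{\alpha,V}$, we have $\ent\zeta=\log[\pi e(1+\beta V)]$.
For the full output, $\zeta$ has the law of
$U(\sqrt\beta Z^{\rm in}+\sqrt{1-\beta}\,\xi)$. Its entropy for every $U$ is
$m[L(\beta)+\log(\pi e)]+o(m)$. If $Y^{\beta,\eta}$ denotes the outcomes when
all modes use $D_{\beta,\eta}$, Eq.~\eqref{eq:S-binning} gives, uniformly in $V$,
\begin{equation}
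 \frac1mH(Y^{\beta,\eta}\mid U)-h_{D_{\beta,\eta}}(V)
 =G_\beta(V)+O_\beta(\eta)+o(1),\qquad
 G_\beta(V):=L(\beta)-\log(1+\beta V).
 \label{eq:S-calibration}
\end{equation}

\paragraph{Comparison.}
Call a family of continuous functions on $[0,\nu]$ \emph{touching} if each
member has a point at which it is at least as large as all the others. By
compactness of $[0,\nu]$, a family is touching if its finite subfamilies are. A
finite family that is a uniform limit of touching families is also touching.
Equation~\eqref{eq:S-tangent} states that the functions $F(x)-\sum_tx_th_t$,
$x\in\Sigma$, form a touching family.

Given finitely many $\beta\in[0,1)$, apply this to the list consisting of the
click detector, the truncations of the given detectors, and the truncations of
the $D_{\beta,\eta}$. Take $F$ along a subsequence of the sequence defining
$s_*$. Use the point of $\Sigma$ given by the proportions $v_t$ and the vertices
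belonging to the reference detectors. Let $R\to\infty$ and then $\eta\to0$. By
Eqs.~\eqref{eq:S-truncation} and \eqref{eq:S-calibration}, the family
\[
 \{s_*-h\}\cup\{G_\beta:0\le\beta<1\}
\]
is touching. By continuity of $L$, $\sup_{\beta<1}G_\beta=\Lambda$.

At the touching point $V_*$ of $s_*-h$ we obtain the lower bound
\begin{equation}
 s_*\ge h(V_*)+\Lambda(V_*)\ge s .
 \label{eq:S-lower}
\end{equation}
For each $\beta\in(0,1)$, the touching point $V_\beta$ of $G_\beta$ satisfies
\begin{equation}
 G_\beta(V_\beta)=\Lambda(V_\beta),\qquad
 s_*\le h(V_\beta)+G_\beta(V_\beta).
 \label{eq:S-upper}
\end{equation}

\paragraph{The matching upper bound.}
Fix $V\in[0,\nu]$, and let $\beta_0\in[0,1]$ maximize $G_\beta(V)$. We show that
$s_*\le h(V)+\Lambda(V)$ in three cases.

If $0<\beta_0<1$, then $\beta_0$ is an interior maximizer both for $V$ and for
$V_{\beta_0}$. Thus
\[
 \frac V{1+\beta_0V}=L'(\beta_0)=\frac{V_{\beta_0}}{1+\beta_0V_{\beta_0}}.
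\]
Hence $V_{\beta_0}=V$, and Eq.~\eqref{eq:S-upper} is the desired bound.

If $\beta_0=0$, then $\Lambda(V)=0$ and $G_\beta(V)\le0\le G_\beta(V_\beta)$.
Therefore $V_\beta\le V$. By Eqs.~\eqref{eq:S-monotone} and \eqref{eq:S-upper},
$s_*\le h(V)+L(\beta)$. Let $\beta\to0$.

If $\beta_0=1$, then $(G_1-G_\beta)(V)\ge0\ge(G_1-G_\beta)(V_\beta)$. The
function $G_1-G_\beta$ is strictly decreasing, so $V_\beta\ge V$. By
Eq.~\eqref{eq:S-monotone}, $h+G_1$ is nonincreasing. Consequently
\[
 s_*\le h(V_\beta)+G_1(V_\beta)+\|G_\beta-G_1\|_\infty
 \le h(V)+\Lambda(V)+\|G_\beta-G_1\|_\infty .
\]
Let $\beta\to1$.

Minimizing over $V$ gives $s_*\le s$. With Eq.~\eqref{eq:S-lower},
\begin{equation}
 \boxed{\lim_{m\to\infty}\frac1mH(Y\mid U)
 =\min_{0\le V\le\nu}\ \max_{0\le\beta\le1}
 \{h(V)+L(\beta)-\log(1+\beta V)\}.}
\end{equation}
Together with Eq.~\eqref{eq:S-AEP}, this proves Eq.~\eqref{eq:main}.

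\section{Relation to the independent Gaussian surrogate}

The proof uses the Haar interferometer itself, and no hiding theorem enters.
Its error is $o(m)$, so it resolves the entropy per photon only when the photon
number is proportional to $m$. The surrogate $\haf(X^{\mathsf T}X)$ of
Ref.~\cite{Zhao} describes the dilute regime, in which $m$ is much larger than
the photon number. Letting $\kappa\to0$ in Eq.~\eqref{eq:threshold} approaches
that regime after the limit $m\to\infty$. We do not prove that the two limits
can be exchanged.

\end{document}
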